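# A Threshold of ln ln ⋯ ln n for the Asymmetric k-Center Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the asymmetric $k$-center problem we have $n$ points whose distances obey the triangle inequality but need not be symmetric, and we want $k$ centers that reach all points within the least possible radius $R^*$. Repeated greedy covering reaches all points within $rR^*$ using $(1+o(1))\,k\ln^{(r)}n$ centers, where $r$ is fixed and $\ln^{(r)}$ is the $r$-fold logarithm. We prove that this is optimal, including the leading constant. For every fixed $r\ge2$ and $\varepsilon>0$, unless P = NP, no polynomial time algorithm achieves radius below $(r+1)R^*$ with $(1-\varepsilon)\,k\ln^{(r)}n$ centers. The case $r=1$ is the $\ln n$ threshold for set cover.

Our reduction also allows $r$ to grow. Assuming P ≠ NP, it determines the best approximation ratio with $\lambda k$ centers to within an additive 1, for every large constant $\lambda$. With exactly $k$ centers it gives a lower bound of $\log^*n-O(1)$, which previously needed a stronger assumption. We also determine, asymptotically, the integrality gap of Archer's linear program at every fixed radius $r\ge 2$.

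## 1 Introduction

A city with one-way streets has money for $k$ ambulance depots, and wants to place them so that the slowest response is as quick as possible. This is the asymmetric $k$-center problem. Since the best placement is hard to compute, the planner must accept slower responses, or extra depots, or some of each. This paper determines the rate of exchange between the two.

For symmetric distances little is at stake, because $k$ centers within twice the optimal radius can be found efficiently [13]. For asymmetric distances, Panigrahy and Vishwanathan [17] gave an $O(\log^*n)$-approximation. Their method covers the points greedily, then covers the chosen centers, and continues in this way. Each round adds the optimal radius $R^*$ to the covering radius and takes a logarithm of the overspending, so $r$ rounds leave about $k\ln^{(r)}n$ centers. Archer [1] began the recursion by covering the fractional centers of a linear program. This leaves about $k\ln^{(r-1)}k$ centers at radius $rR^*$, and leads to an $O(\log^*k)$-approximation. He asked whether the linear program could give much more.

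Halperin, Kortsarz and Krauthgamer [11] showed that its integrality gap is at least $(1-o(1))\log^*n$. Chuzhoy et al. [5] ruled out every constant ratio unless P = NP, and ruled out the ratio $\log^*n-O(1)$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\log\log n})$. Later work has treated instances that are stable under perturbation [3,4]. These lower bounds give the right order for the number of rounds, but they do not say whether any one round is optimal. An error of one in the radius corresponds to an exponential in the overspending. To our knowledge the sharp answer was known only for the first round, where it is the $\ln n$ threshold for set cover, due to Feige [10] and, under P ≠ NP, to Dinur and Steurer [9] building on Moshkovitz [14].

We show that every round is optimal. Unless P = NP, a polynomial time algorithm that achieves radius below $(r+1)R^*$ needs $(1-\varepsilon)k\ln^{(r)}n$ centers. This holds for each fixed $r\ge2$. It continues to hold for growing $r$, as long as $\ln^{(r)}n$ exceeds a constant depending on $\varepsilon$. So the set cover threshold is the first of an infinite sequence of sharp thresholds
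$$\ln n,\qquad \ln\ln n,\qquad \ln\ln\ln n,\qquad\dots$$

The result can also be read with the budget fixed. If we allow $\lambda k$ centers, for a large constant $\lambda$, our upper and lower bounds on the approximation ratio differ by at most one. They are the same integer unless some iterated logarithm of $n$ happens to be close to $\lambda$. For exactly $k$ centers we recover the bound of [5] assuming only P ≠ NP. Archer's bound $k\ln^{(r-1)}k$ is also sharp for each fixed $r\ge3$, unless 3SAT has subexponential algorithms.

Like [5,11], we stack set systems so that the elements of one are the sets of the next. The top system is a sparse form of Feige's reduction. The main new ingredient is the system used below it. Informally, it makes it hard to tell whether a $1/K$ fraction of the sets covers everything or almost all of the sets are needed, and it does so with only $\exp(K^{1+\eta})$ elements per set, for any fixed $\eta>0$. The exponent $1+\eta$ is what produces the leading constant 1.

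## 2 Formal Problem Definition and Notation

An instance consists of an integer $k$, a set $V$ of $n$ points, and distances $d(u,v)\ge0$ with $d(u,u)=0$ and $d(u,w)\le d(u,v)+d(v,w)$. The *radius* of $C\subseteq V$ is $\max_v\min_{u\in C}d(u,v)$. Let $R^*$ be the least radius of a set of at most $k$ points. We ignore the easy case $R^*=0$. A set $C$ of any size has *ratio* $r$ if its radius is at most $rR^*$, and *ratio below* $r$ if the inequality is strict.

In a directed graph, $C$ *$r$-covers* $A$ if each node of $A$ can be reached from $C$ by a path with at most $r$ edges. We omit $r$ when $r=1$, and we omit $A$ when it is the whole node set. Let $\Gamma^-(v)$ consist of $v$ and its in-neighbors, and write $y(A)=\sum_{v\in A}y_v$. A *fractional cover* is a vector $y\ge0$ with $y(\Gamma^-(v))\ge1$ for all $v$. Its *weight* is $y(V)$. The linear program of [1] minimizes this weight.

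The sets of a set system are indexed, so two of them may have the same elements. A family $I$ of sets *isolates* an element if every set containing the element belongs to $I$.

A *game* consists of a bipartite multigraph with sides $U$ and $W$, an alphabet $\Sigma$ with $|\Sigma|\ge2$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e$. A labeling $\sigma:U\cup W\to\Sigma$ satisfies $e=(u,w)$ if $\pi_e(\sigma(u))=\sigma(w)$. The *value* of the game is the largest fraction of edges satisfied by one labeling. The game is *regular* if $|U|=|W|=N$ and all vertices have the same degree $\Delta$.

Put $\ln^{(0)}n=n$ and $\ln^{(r+1)}n=\ln\ln^{(r)}n$. For $x\ge1$ let
$$\rho(n,x)=\min\{r:\ln^{(r)}n\le x\},\qquad \log^*n=\rho(n,1).$$
Throughout, $\varphi$ is a 3CNF formula of size $m\ge2$. Algorithms are deterministic unless we say otherwise.

## 3 Overview of the Reduction

All of our hardness results follow from one reduction.

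**Theorem 1** *For every $\varepsilon\in(0,1)$ there are constants $c$ and $\Lambda$ with the following property. Given $\varphi$ and integers $n\ge m^c$ and $r\ge2$ with $\ln^{(r)}n\ge\Lambda$, we can construct in time $n^c$ a directed graph $G$ on $n$ nodes and an integer $k$ with $m\le k\le(m\ln n)^c$, such that:*

*(a) if $\varphi$ is satisfiable, then $G$ has a cover with at most $k$ nodes;*

*(b) otherwise, every $r$-cover of $G$ has more than $(1-\varepsilon)\,k\ln^{(r)}n$ nodes.*

The matching algorithms are those of [17] and [1]. We include their analysis because we need the constants.

**Lemma 2** *Given a fractional cover $y$ of weight at most $\tau$ in a graph on $n$ nodes, we can find in polynomial time an $r$-cover of size at most*

*(a) $\tau(\ln^{(r)}n+2)$, if $r\ge1$ and $\ln^{(r)}n\ge1$;*

*(b) $\tau(\ln^{(r-1)}\tau+2)$, if $r\ge2$ and $\ln^{(r-1)}\tau\ge1$.*

*Proof.* Note that $\tau\ge1$. For any nonnegative node weights, a node drawn with probability proportional to $y$ covers at least a $1/\tau$ fraction of the weight in expectation. Hence some node does so [1, Lemma 4].

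Suppose $|A|\le x\tau$ with $x\ge1$, and cover $A$ greedily. When $j$ nodes of $A$ remain, the next center covers at least $\max(1,j/\tau)$ of them. So the number of centers is at most
$$\sum_{j=1}^{|A|}\min(1,\tau/j)\le\tau(1+\ln x).$$
A cover of an $i$-cover is an $(i+1)$-cover. Thus an $i$-cover of size at most $\tau(L+2)$, with $L\ge e$, yields an $(i+1)$-cover of size at most $\tau(1+\ln(L+2))\le\tau(\ln L+2)$.

For (a), start from the greedy cover of $V$, which has size at most $\tau(\ln n+1)$. For (b), run the greedy algorithm with node weights $y$. After $\lfloor\tau\ln\tau\rfloor+1$ steps the uncovered weight is less than 1, so every $\Gamma^-(v)$ contains a covered node. We start from this 2-cover. □

**Theorem 3** *Fix $\varepsilon\in(0,1)$. The following statements concern polynomial time algorithms for asymmetric $k$-center. Guarantees are to hold for all large $n$ in (i)–(iii), and for all large $k$ in (iv).*

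*(i) Fix $r\ge2$. Ratio $r$ is achievable with $(\ln^{(r)}n+2)k$ centers. Unless P = NP, ratio below $r+1$ is not achievable with $(1-\varepsilon)k\ln^{(r)}n$ centers.*

*(ii) Fix a constant $\lambda$, large enough in terms of $\varepsilon$. With $\lambda k$ centers, ratio $\rho(n,\lambda-2)$ is achievable. Unless P = NP, ratio below $\rho(n,(1+\varepsilon)\lambda)$ is not.*

*(iii) There is a constant $b$ such that, unless P = NP, ratio $\log^*n-b$ is not achievable with $k$ centers.*

*(iv) Fix $r\ge3$. Ratio $r$ is achievable with $(\ln^{(r-1)}k+2)k$ centers. Unless 3SAT can be solved in time $O(2^{m^\beta})$ for every $\beta>0$, ratio below $r+1$ is not achievable with $(1-\varepsilon)k\ln^{(r-1)}k$ centers.*

*Proof.* Let $G_R$ have an edge from $u$ to $v$ whenever $d(u,v)\le R$. Find the least distance $R$ for which $G_R$ has a fractional cover of weight at most $k$. Then $R\le R^*$, and an $r$-cover of $G_R$ has radius at most $rR$. So Lemma 2 with $\tau=k$ gives all the algorithms.

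For the lower bounds, take the graph of Theorem 1. Let $d(u,v)$ be the smaller of $r+1$ and the distance from $u$ to $v$ in $G$. This satisfies the triangle inequality. If $\varphi$ is satisfiable then $R^*\le1$, so any set with ratio below $r+1$ is an $r$-cover. We can therefore decide $\varphi$ by checking whether the algorithm returns an $r$-cover of the size excluded by Theorem 1(b).

For (i)–(iii), take $n=\lceil m^c\rceil$. Part (i) is immediate. For (ii), use $r=\rho(n,(1+\varepsilon)\lambda)-1$, so that $\ln^{(r)}n>(1+\varepsilon)\lambda$, and apply Theorem 1 with $\varepsilon/(1+\varepsilon)$ in place of $\varepsilon$. For (iii), use $\varepsilon=1/2$ and $r=\rho(n,\max(\Lambda,2))-1=\log^*n-O(1)$.

For (iv), take $n=\lceil\exp(m^{\beta/2})\rceil$ and apply Theorem 1 with $\varepsilon/2$. Then $k\ge m$ and $\ln k=O(\ln\ln n)$. Since $r\ge3$, we get $\ln^{(r-1)}k\le\ln^{(r)}n+O(1)$. So for large $m$ the algorithm decides $\varphi$, in time $n^{O(1)}=O(2^{m^\beta})$. □

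The two integers in (ii) differ by at most one, because $\ln((1+\varepsilon)\lambda)\le\lambda-2$. They are equal unless an iterated logarithm of $n$ lies in the interval $(\lambda-2,(1+\varepsilon)\lambda]$.

The same construction gives an unconditional statement, proved in Section 8.

**Theorem 4** *Fix $r\ge2$. Over directed graphs on $n$ nodes, the largest ratio between the size of a smallest $r$-cover and the least weight of a fractional cover is $(1+o(1))\ln^{(r)}n$.*

The graph of Theorem 1 is built from two kinds of set system. The next two theorems describe them and are proved in Sections 4 and 5. Section 6 puts them together.

**Theorem 5** (HASHCOVER) *For every $\eta\in(0,1)$ there are constants $c$ and $K_0$ with the following property. Given $\varphi$ and a power of two $K\ge K_0$, we can construct in time $(m\exp(K^{1+\eta}))^c$ a system with $S\le(mK)^c$ sets and at most $S\exp(K^{1+\eta})$ elements, such that:*

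*(a) if $\varphi$ is satisfiable, then $S/K$ sets cover all elements;*

*(b) otherwise, every family of at least $S/K$ sets isolates at least $6S$ elements.*

**Theorem 6** (STARCOVER) *For every $\eta\in(0,1)$ there are constants $c$ and $\lambda_0$ with the following property. Given $\varphi$ and integers $M\ge1$ and $\lambda\ge\lambda_0$, we can construct in time $(mMe^{\lambda^2})^c$ an integer $N$ with $M\le N\le M+(m\lambda)^c$ and a system with at most $Ne^{(1+\eta)\lambda}$ sets and elements in total, such that:*

*(a) if $\varphi$ is satisfiable, then $N$ sets cover all elements;*

*(b) otherwise, every family of at most $\lambda N$ sets leaves at least $3\lambda N$ elements uncovered.*

Both start from the following form of the results of Moshkovitz and Raz [15] and Dinur and Steurer [9]. We derive it in Section 7.

**Lemma 7** *For every $\alpha\in(0,1)$ there is a constant $c$ with the following property. Given $\varphi$ and an integer $s\ge2$, we can construct in time $(m\exp(s^\alpha))^c$ a regular game with*
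$$N\le(ms)^c,\qquad\Delta\le s^c,\qquad\ln|\Sigma|\le cs^\alpha .$$
*Its value is 1 if $\varphi$ is satisfiable, and at most $1/s$ otherwise.*

**Remarks.** Section 3 of [1] mentions graphs with a fractional cover of weight $k$ whose 2-covers all have size $\Omega(k\sqrt{\log n})$. By Lemma 2(a) this cannot hold as stated. Theorem 4 shows that the right factor is $(1+o(1))\ln\ln n$.

The restriction $r\ge3$ in Theorem 3(iv) is needed, at least against randomized algorithms. For large $k$, ratio 2 can be achieved with $(\frac12\ln k+2)k$ centers. If $\ln n\le\sqrt k$, use Lemma 2(a). Otherwise, try each radius, take a fractional cover $y$ of weight at most $k$, and select each $v$ independently with probability $1-k^{-y_v/2}$. At radius $R^*$, each optimal center is covered with probability at least $1-k^{-1/2}$. Increasing events are positively correlated [12], so all optimal centers are covered with probability at least $e^{-2\sqrt k}\ge n^{-2}$. By the Chernoff bound, the sample has more than $\frac12k\ln k+k$ nodes with probability at most $e^{-k/(\ln k+1)}=o(e^{-2\sqrt k})$. So $O(n^2)$ trials find a 2-cover of the stated size with constant probability.

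We do not know whether this constant $\frac12$ is optimal. Nor do we determine the additive constant in Theorem 3(iii), since our bounds become sharp only as the number of centers divided by $k$ grows.

## 4 The Lower Layers: HashCover

### 4.1 Motivation and Description of HashCover

Consider $r=2$. The graph will have a root and layers $V_0,V_1,V_2$, and a 2-cover must reach $V_2$ without help from the root. The top system ensures that about $\lambda k$ centers miss roughly an $e^{-\lambda}$ fraction of $V_1$. We need $|V_1|$ to be roughly $e^\lambda k$, since otherwise the missed nodes could simply be made centers. The intended solution must then cover $V_2$ using only a $1/K$ fraction of $V_1$, where $K$ is roughly $e^\lambda$.

If the second system needs $\exp(K^a)$ elements per set, we end with $\lambda\approx\frac1a\ln\ln n$. So we must bring $a$ close to 1.

Hardness results for hypergraph vertex cover [6,7] use a biased long code. Each vertex of a game gets one set for every subset of labels, and an element checks that several such subsets leave no label out. We keep this form of test, but the long code is far too large for us. We replace it by a small, almost pairwise independent family, and decode by a variance calculation. The decoding must do more than show that each label is hit by some available subset. It must show that each label is hit by an $\Omega(1/K)$ fraction of them, so that tests of length $O(K\ln|\Sigma|)$ suffice.

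Take the game of Lemma 7 with $s=128K^3$ and $\alpha=\eta/6$. Let $\ell=\lceil\log_2|\Sigma|\rceil$. Let $F$ be a field of characteristic two with $16K^2\ell\le|F|<32K^2\ell$, and fix $F_0\subseteq F$ of size $|F|/K$. Identify the labels with distinct polynomials over $F$ of degree less than $\ell$.

Put $H=F^3$. We say that $h=(x,y,z)\in H$ *marks* the label $b$ if $x\,b(z)+y\in F_0$. A uniformly random $h$ marks each label with probability exactly $1/K$. For any fixed $z$ with $b(z)\ne b'(z)$, the labels $b$ and $b'$ are marked independently. Hence, for $b\ne b'$,
$$\Pr[h\text{ marks both }b\text{ and }b']\le\frac1{K^2}+\frac{\ell}{|F|}\cdot\frac1K\le\frac1{K^2}+\frac1{16K^3}.\tag{1}$$

Let $t=\lfloor4K\ln|\Sigma|\rfloor+1$. A *test* at $u\in U$ is a sequence $(e_1,h_1),\dots,(e_t,h_t)$, where each $e_j=(u,w_j)$ is an edge at $u$ and $h_j\in H$, such that
$$\text{for every }a\in\Sigma\text{ there is a }j\text{ for which }h_j\text{ marks }\pi_{e_j}(a).\tag{2}$$

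The sets of HASHCOVER are the pairs $(w,h)\in W\times H$, so $S=N|H|$. The elements are $24K|H|$ copies of each test. Each copy belongs to the sets $(w_1,h_1),\dots,(w_t,h_t)$ and to no others.

### 4.2 Analysis of HashCover

Here implied constants depend on $\eta$. We have $\ln|\Sigma|=O(K^{\eta/2})$ and $\Delta|H|=K^{O(1)}$, so $S=(mK)^{O(1)}$. The number of elements divided by $S$ is at most
$$24K(\Delta|H|)^t=\exp\big(O(K^{1+\eta/2}\ln K)\big),$$
which is at most $\exp(K^{1+\eta})$ for large $K$. We find the tests by trying all sequences, within the stated time.

Suppose $\sigma$ satisfies every edge. Choose the sets $(w,h)$ for which $h$ marks $\sigma(w)$. There are exactly $S/K$ of them. Condition (2) with $a=\sigma(u)$ shows that they cover every test at $u$. This proves Theorem 5(a).

Now suppose the value is at most $1/s$, and let $I$ be a family of at least $S/K$ sets. Put $I_w=\{h:(w,h)\in I\}$. Call $w$ *heavy* if $|I_w|\ge|H|/(2K)$. By averaging, at least a $1/(2K)$ fraction of $W$ is heavy. For heavy $w$, let $J_w$ consist of the labels that are marked by less than a $1/(2K)$ fraction of $I_w$.

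**Claim 8** *If $w$ is heavy, then $|J_w|\le16K^2$.*

*Proof.* Let $Z$ count the labels of $J=J_w$ marked by a uniformly random $h\in H$. Its mean is $|J|/K$, while its mean conditional on $h\in I_w$ is at most $|J|/(2K)$. Therefore
$$\operatorname{Var}Z\ge\Pr[h\in I_w]\Big(\frac{|J|}{2K}\Big)^2\ge\frac{|J|^2}{8K^3}.$$
On the other hand, (1) gives $\operatorname{Var}Z\le|J|/K+|J|^2/(16K^3)$. Comparing the two bounds proves the claim. □

For $u\in U$, let $p_u$ be the fraction of the edges at $u$ that lead to heavy vertices. Let $q_u$ be the maximum, over $a\in\Sigma$, of the fraction of the edges $e=(u,w)$ at $u$ for which $w$ is heavy and $\pi_e(a)\in J_w$. Call $u$ *good* if $p_u>2q_u$.

**Claim 9** *At least $N/(4K)$ vertices of $U$ are good.*

*Proof.* By regularity, $\mathbb E_u\,p_u\ge1/(2K)$. Give each $u$ a label attaining $q_u$. Give each heavy $w$ with $J_w\neq\emptyset$ a random label from $J_w$, and label the rest of $W$ arbitrarily. By Claim 8, the expected fraction of satisfied edges is at least $\mathbb E_u\,q_u/(16K^2)$. Hence $\mathbb E_u\,q_u\le16K^2/s=1/(8K)$.

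It follows that $p_u-2q_u$ has mean at least $1/(4K)$. This quantity is at most 1 for good $u$, and at most 0 for all other $u$. □

**Claim 10** *If $u$ is good, then $I$ isolates the copies of some test at $u$.*

*Proof.* Choose $e=(u,w)$ uniformly among the edges from $u$ to heavy vertices, and then choose $h$ uniformly from $I_w$. Fix $a\in\Sigma$. Since $u$ is good, $\pi_e(a)\notin J_w$ with probability more than $1/2$. So $h$ marks $\pi_e(a)$ with probability at least $1/(4K)$.

Draw $t$ such pairs independently. Condition (2) fails with probability at most $|\Sigma|e^{-t/(4K)}<1$. Thus some outcome is a test, and all of its sets lie in $I$. □

By Claims 9 and 10, $I$ isolates at least $\frac{N}{4K}\cdot24K|H|=6S$ elements. This completes the proof of Theorem 5.

## 5 The Top Layer: StarCover

This section follows Feige's reduction [10], in the form given by Moshkovitz [14]. As in Trevisan's work on bounded set sizes [18], we must control the number of elements per set of the intended cover.

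### 5.1 Description of StarCover

Fix an integer $D\ge2$ with $\frac{D+1}{D-1}\le1+\frac\eta2$. Put $t=(D+1)\lambda$ and $s=2(D+1)D^2t^2$. Take the game of Lemma 7 with this $s$ and $\alpha=1/4$. Then $\Delta=\lambda^{O(1)}$ and $\ln|\Sigma|=O(\sqrt\lambda)$, with constants depending on $\eta$. Replace the game by the least number of disjoint copies that makes $N\ge M$. This does not change its value.

We need a family of functions of the kind studied in [16]. A *demand* is a partial function $g$ from $\Sigma$ to $\{1,\dots,D\}$ defined on at most $t$ labels. A function $f:\Sigma\to\{1,\dots,D\}$ *avoids* $g$ if $f(b)\ne g(b)$ wherever $g$ is defined.

The number of demands is at most $Q=(D|\Sigma|+1)^t=\exp(O(\lambda^{3/2}))$. A random $f$ avoids a given demand with probability at least
$$(1-1/D)^t\ge e^{-t/(D-1)}\ge e^{-(1+\eta/2)\lambda}.$$
By the method of conditional expectations, we can find an $f$ that avoids at least this fraction of any given list of demands. Repeating on the remaining demands, we obtain in time $\exp(O(\lambda^{3/2}))$ a family $\mathcal F$ in which every demand is avoided by some member, and
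$$|\mathcal F|\le1+e^{(1+\eta/2)\lambda}\ln Q.$$

A *star* is a vertex $w\in W$ together with a sequence of $D$ edges $e_j=(u_j,w)$, with repetitions allowed. The sets of STARCOVER are the pairs $(u,a)\in U\times\Sigma$. The elements are $6t$ copies of each pair consisting of a star and a function $f\in\mathcal F$. Such an element belongs to $(u,a)$ if there is a $j$ with $u=u_j$ and $f(\pi_{e_j}(a))=j$.

### 5.2 Analysis of StarCover

The total number of sets and elements is $N(|\Sigma|+6t\Delta^D|\mathcal F|)$. For large $\lambda$ this is at most $Ne^{(1+\eta)\lambda}$. The bounds on $N$ and on the time follow from Lemma 7.

If $\sigma$ satisfies every edge, choose the $N$ sets $(u,\sigma(u))$. An element with vertex $w$ and function $f$ is covered by $(u_j,\sigma(u_j))$, where $j=f(\sigma(w))$. This proves Theorem 6(a).

Now suppose the value is at most $1/s$, and choose at most $\lambda N$ sets. Let $A_u$ consist of the labels $a$ for which $(u,a)$ is chosen. Call a star *light* if $\sum_j|A_{u_j}|\le t$. In a uniformly random star each $u_j$ is uniform, so this sum has mean at most $D\lambda$. By Markov's inequality, at least a $1/(D+1)$ fraction of the stars are light.

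Fix $i\ne j$. Let $P$ be the probability that $|A_{u_i}|\le t$, $|A_{u_j}|\le t$, and the sets $\pi_{e_i}(A_{u_i})$ and $\pi_{e_j}(A_{u_j})$ intersect. Consider the following random labeling. Each $u$ takes a random label from $A_u$. Each $w$ picks a random edge $e'=(u',w)$ and an independent random label $a'\in A_{u'}$, and takes $\pi_{e'}(a')$. An arbitrary label is used whenever the relevant set is empty. A random edge is satisfied with probability at least $P/t^2$, so $P\le t^2/s$.

Summing over the pairs $i,j$ gives at most $D^2t^2/s=1/(2(D+1))$. Hence at least a $1/(2(D+1))$ fraction of the stars are light and have pairwise disjoint sets $\pi_{e_j}(A_{u_j})$. For such a star, define a demand by $g(b)=j$ for $b\in\pi_{e_j}(A_{u_j})$. If $f\in\mathcal F$ avoids $g$, then no chosen set contains the elements given by this star and $f$.

There are at least $N$ stars, so at least $\frac{N}{2(D+1)}\cdot6t=3\lambda N$ elements are uncovered. This completes the proof of Theorem 6.

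## 6 Stacking the Layers

We now prove Theorem 1. Put $\eta=\varepsilon/5$ and $L_j=\ln^{(j)}n$. We take $\Lambda$ large in terms of $\varepsilon$, so all of $L_0,\dots,L_r$ are large. Define
$$\lambda=\lceil(1-\varepsilon)L_r\rceil+2,\qquad B_1=e^{(1+\eta)\lambda}.$$
Then $\lambda\le L_r$. For $1\le i<r$, let $K_i$ be the least power of two that is at least $2^i\lambda B_i$, and let
$$B_{i+1}=B_i\exp(K_i^{1+\eta}).$$
Figure 1 gives the construction.

> **Stack** $(\varphi,n,r)$
>
> 1. For $1\le i<r$, build HASHCOVER with parameter $K_i$. Let $S_i$ be its number of sets.
> 2. Build STARCOVER with parameters $\lambda$ and $M=\max\{m,2\lambda,S_1,\dots,S_{r-1}\}$, obtaining $N$. Let $V_0$ be its sets and $V_1$ its elements.
> 3. For $i=1,\dots,r-1$, split $V_i$ into groups of $S_i$ nodes, leaving fewer than $S_i$ over. Use each group as the sets of a fresh copy of the $i$-th HASHCOVER system. Let $V_{i+1}$ consist of the elements of these copies.
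> 4. Draw an edge from each set to each of its elements.
> 5. Add a root, and enough padding nodes to make $n$ nodes in all. Draw edges from the root to $V_0$ and to the padding.
> 6. Output this graph and $k=\lfloor(1+2/\lambda)N\rfloor$.

**Fig. 1.** The reduction of Theorem 1.

By induction, $|V_i|\le B_iN$ for $1\le i\le r$. In particular,
$$|V_i|/K_i\le N/(2^i\lambda)\qquad(1\le i<r).\tag{3}$$

**Claim 11** *We have $B_i\le L_{r-i}^{1-3\eta}$ for $1\le i\le r$, and $K_i^{1+\eta}\le L_{r-i}$ for $1\le i<r$.*

*Proof.* First,
$$\ln B_1\le(1+\eta)\big((1-5\eta)L_r+3\big)\le(1-3\eta)L_r,$$
which is the bound for $B_1$.

Suppose the bound holds for $B_i$ with $i<r$, and put $x=L_{r-i}$. Since $e^z\ge2z$, we have $\ln x=L_{r-i+1}\ge2^{i-1}L_r\ge2^{i-1}\lambda$. Therefore
$$K_i\le2^{i+1}\lambda B_i\le4(\ln x)\,x^{1-3\eta}\le x^{1-2\eta}.$$
So $K_i^{1+\eta}\le x^{1-\eta}$, and $\ln B_{i+1}\le\ln x+x^{1-\eta}\le(1-3\eta)x$. □

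**Size and time.** Claim 11 gives $K_i^{1+\eta}\le\ln n$. Since $r\ge2$, we also have $\lambda\le\ln\ln n$, so $e^{\lambda^2}\le n$. By Theorems 5 and 6, the systems can be built in time polynomial in $n$, and
$$m\le N\le k\le2N\le(m\ln n)^{c'}$$
for a constant $c'$ depending only on $\varepsilon$. Also $r\le\ln n$. So if $n\ge m^{c'/\eta}$, the number of nodes before padding is at most
$$1+rB_rN\le1+n^{1-2\eta}(\ln n)^{c'+1}\le n.$$

**Satisfiable formulas.** The root covers itself, $V_0$ and the padding. By Theorem 6(a), $N$ nodes of $V_0$ cover $V_1$. By Theorem 5(a), at most $|V_i|/K_i$ nodes of $V_i$ cover $V_{i+1}$. By (3), and because $N\ge2\lambda$, the total is at most
$$1+N+N/\lambda\le k.\tag{4}$$

**Unsatisfiable formulas.** Let $C$ be any set of at most $\lambda N$ nodes. Call a node *free* if it cannot be reached, by a path of any length including zero, from a member of $C$ other than the root.

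**Claim 12** *Each of $V_1,\dots,V_r$ contains at least $2\lambda N$ free nodes.*

*Proof.* By Theorem 6(b), $C\cap V_0$ leaves at least $3\lambda N$ nodes of $V_1$ uncovered. Those not in $C$ are free.

Suppose the claim holds for $V_i$ with $i<r$. Fewer than $S_i\le N$ nodes of $V_i$ lie outside the groups, so the groups contain at least $\lambda N$ free nodes. Call a group *rich* if it has at least $S_i/K_i$ free nodes. By (3), the other groups contain at most $|V_i|/K_i\le\lambda N/2$ free nodes altogether. Hence there are at least $\lambda N/(2S_i)$ rich groups.

By Theorem 5(b), the free nodes of each rich group isolate at least $6S_i$ elements. So at least $3\lambda N$ nodes of $V_{i+1}$ have only free in-neighbors. Those not in $C$ are free. □

Every path from the root to $V_r$ has $r+1$ edges. So $C$ does not $r$-cover any free node of $V_r$. Finally,
$$\lambda N\ge\frac{\lambda k}{1+2/\lambda}\ge(\lambda-2)k\ge(1-\varepsilon)kL_r.$$
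This completes the proof of Theorem 1.

## 7 Regular Games

We derive Lemma 7 from three published results.

- **Games with small value** (Moshkovitz and Raz [15]). There is a constant $c_0$ such that, for every $\nu\in(0,1/2]$, possibly depending on $m$, we can transform $\varphi$ into a game with at most $(m/\nu)^{c_0}$ edges and at most $\exp(\nu^{-c_0})$ labels, in time polynomial in these two bounds. Its value is 1 if $\varphi$ is satisfiable, and at most $\nu$ otherwise.
- **Parallel repetition** (Dinur and Steurer [9]). The $\ell$-fold product of a game has $\ell$-tuples of vertices, edges and labels, with the maps applied coordinatewise. If the game has value at most $\nu$, then the product has value at most $(2\sqrt\nu/(1+\nu))^{\ell/2}\le(4\nu)^{\ell/4}$.
- **Expanders** (take powers of the graphs in [2, Chapter 21]). For every $\nu\in(0,1/2]$ there is a degree $D=\nu^{-O(1)}$ with the following property. On any number of vertices we can efficiently construct a $D$-regular undirected multigraph, with loops allowed, whose random walk matrix has all nontrivial eigenvalues at most $\nu$ in absolute value.

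Combining the first two to obtain a small alphabet is an idea of [9]. We insert a degree reduction between them, by the expander technique of [15,8].

*Proof of Lemma 7.* Start from the game of [15] with parameter $\nu$, edge set $E$ and alphabet $\Sigma_0$. For each $w$, place an expander on the edges at $w$, and call adjacent edges *right neighbors*. For each $u$, place an expander on the edges at $u$, and call adjacent edges *left neighbors*. Neighbors are counted with multiplicity.

Both sides of the new game are copies of $E$. Let $e$ have right neighbors $e_1,\dots,e_D$. A label for $e$ on the first side is a tuple $(a_1,\dots,a_D)\in\Sigma_0^D$ for which all the $\pi_{e_i}(a_i)$ are equal. A label on the second side is a member of $\Sigma_0$. For each $i$ and each left neighbor $e'$ of $e_i$, join $e$ to $e'$ with the map $(a_1,\dots,a_D)\mapsto a_i$. The new game is regular of degree $D^2$. A perfect labeling of the old game induces a perfect labeling of the new one.

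If some $e$ has no valid label, then $\varphi$ is unsatisfiable. In that case we output the game with $N=1$, $\Sigma=\mathbb Z_s$ and $s$ parallel edges $a\mapsto a+j$, which has value $1/s$. Otherwise we use the common alphabet $\Sigma_0^D$, reading each invalid tuple on the first side as a fixed valid one and embedding $\Sigma_0$ for the second side. This does not change the value.

Fix a labeling of the new game, and let $b(e)$ be the common projection of the tuple at $e$. For an old edge $f=(u,w)$ define four distributions:

- $p_f$ is that of $a_i$, over the $D$ pairs $(e,i)$ with $e_i=f$;
- $q_f$ is that of the second-side label of a random left neighbor of $f$;
- $\bar q_u$ is that of the second-side label of a random edge at $u$;
- $\bar b_w$ is that of $b(e)$, for a random edge $e$ at $w$.

The fraction of satisfied edges is $\mathbb E_f\langle p_f,q_f\rangle$. The image $\pi_fp_f$ is the distribution of $b(e)$ for a random right neighbor $e$ of $f$. Apply the eigenvalue bound to the indicator of each label, and sum over the labels. This gives
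$$\mathbb E_f\|q_f-\bar q_u\|_2^2\le\nu^2,\qquad\mathbb E_f\|\pi_fp_f-\bar b_w\|_2^2\le\nu^2.$$
A distribution has Euclidean norm at most 1, and applying the same map to two distributions cannot decrease their inner product. Hence
$$\mathbb E\langle p_f,q_f\rangle\le\mathbb E\langle p_f,\bar q_u\rangle+\nu\le\mathbb E\langle\pi_fp_f,\pi_f\bar q_u\rangle+\nu\le\mathbb E\langle\bar b_w,\pi_f\bar q_u\rangle+2\nu.$$
The last expectation is the success probability of a random labeling of the old game. So if $\varphi$ is unsatisfiable, the new game has value at most $3\nu$.

For an absolute constant $c_1$, the degree of the new game and the logarithm of its alphabet size are both at most $\nu^{-c_1}$. Take $1/\nu=\lceil12s^{\alpha/c_1}\rceil$, and form the $\ell$-fold product with $\ell=\lceil4c_1/\alpha\rceil$. It is regular, and for unsatisfiable $\varphi$ its value is at most $(12\nu)^{\ell/4}\le1/s$. Since $\ell$ is a constant and $\nu^{-c_1}=O(s^\alpha)$, the size and time bounds follow. □

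## 8 The Integrality Gap

We prove Theorem 4. The upper bound is Lemma 2(a). For the lower bound, we run STACK with $m=2$, replacing each game from Lemma 7 by an explicit one.

Given $s$, choose a prime $q$ with $2s^2\le q\le4s^2$. Let $U$, $W$ and $\Sigma$ be copies of $\mathbb F_q$. Join each $u$ to each $w$ by a single edge with $\pi_{uw}(a)=a+uw$.

Fix a labeling, and let $x_w$ count the satisfied edges at $w$. For $u\ne u'$, there is at most one $w$ with $\sigma(u)+uw=\sigma(u')+u'w$. So $\sum_wx_w(x_w-1)\le q^2$, and therefore $\sum_wx_w^2\le2q^2$. By Cauchy–Schwarz, the value is at most $\sqrt{2/q}\le1/s$. The size bounds of Lemma 7 also hold. Our analysis of unsatisfiable formulas used nothing else. Hence, for any $\varepsilon\in(0,1)$ and all large $n$, every $r$-cover of the resulting graph has more than $(1-\varepsilon)k\ln^{(r)}n$ nodes.

It remains to find a fractional cover of weight at most $k$. Give the root weight 1. Give each set $(u,a)$ of STARCOVER weight $1/|\Sigma|$. Give each set $(w,h)$ of a HASHCOVER system a weight equal to the fraction of that system's labels marked by $h$. These last weights average $1/K_i$ over each group. So the total weight is at most $k$, by the calculation in (4).

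The root takes care of itself, $V_0$ and the padding. For the other nodes, we use that all maps $\pi_e$ are bijections and that there are no parallel edges.

Consider an element of STARCOVER with function $f$. For each label $b$, it lies in the set $(u_j,\pi_{e_j}^{-1}(b))$ with $j=f(b)$. These $|\Sigma|$ sets are distinct, so their total weight is 1.

Consider a test of HASHCOVER. Each of its sets $(w_j,h_j)$ determines the edge $e_j$. The weight of this set equals the fraction of labels $a$ for which $h_j$ marks $\pi_{e_j}(a)$. By (2), the distinct sets of the test have total weight at least 1. This completes the proof of Theorem 4. □
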